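# Symmetric and asymmetric extended formulations of the planar rigidity matroid

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Imai, Imai and Hiraishi [*Extended formulations of lower-truncated transversal polymatroids*, Optim. Methods Softw. (2020)] give extended formulations of $(k,l)$-sparsity matroids. On the complete graph with $n$ vertices their size is $O(n^3)$ when $k\ge l$ and $O(n^4)$ when $k<l$. This note asks where the additional factor $n$ comes from. For fixed $k,l$ with $3k/2\le l<2k$, we show that every formulation symmetric under permutations of the vertices has size $\Omega(n^4)$. For $l=3k/2$, which includes the planar rigidity matroid, we show that an asymmetric formulation of size $O(n^{35/9}\log n)$ exists.

**KEYWORDS** Matroid; extension complexity; symmetry; network flow; Laman graph

**2010 MATHEMATICS SUBJECT CLASSIFICATIONS** 05B35; 52B12; 90C27

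## 1. Introduction

The extension complexity $\mathrm{xc}(P)$ of a polytope $P$ is the least number of facets of a polytope that projects onto $P$. It is exponential for some matroid polytopes, by Rothvoß [14], and polynomial for several classes defined on graphs. The standard formulations for these classes treat all vertices of the graph alike. This raises two problems: whether they are the smallest formulations with that property, and whether anything is gained by giving it up.

Martin [10] gives a formulation of size $O(|V||E|)$ for the graphic matroid of a graph $(V,E)$. Iwata et al. [8], extending a protocol of Faenza et al. [4], obtain this bound for $(k,l)$-sparsity matroids with $k\ge l$, and $O(|V|^2|E|)$ for $k<l$ (see also [1]). Imai, Imai and Hiraishi [7] view these matroids as lower truncations. They use one network flow for each vertex when $k\ge l$ and one for each edge when $k<l$, which gives $O(|E|^2)$ in the latter case. On $K_n$ the two cases have sizes $O(n^3)$ and $O(n^4)$.

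For the graphic matroid of $K_n$, Pokutta [13] shows that symmetric formulations have size $\Omega(n^3)$, and Pelleriti and Pokutta [12] show that all formulations have size $\Omega(n^3/\log^7 n)$. Symmetry is thus almost free there. It is costly for some other polytopes, such as cardinality-restricted matching polytopes [9] and the permutahedron [5,11].

This note shows that it is costly for the planar rigidity matroid, where $(k,l)=(2,3)$. First we prove that, for fixed $3k/2\le l<2k$ and large $n$, a symmetric formulation on $K_n$ has at least $\binom n4$ facets. In this range the formulation of [7] is therefore optimal among symmetric ones, up to a constant factor. Then we prove that, for $l=3k/2$, the extension complexity on any simple graph with $n$ vertices is $O(n^{35/9}\log n)$. We know of no earlier $o(n^4)$ bound for the rigidity matroid of $K_n$.

The lower bound combines the group-theoretic method of Yannakakis [15] with a signed combination, as in [13]. The upper bound starts from the orientations underlying [7,8] and breaks symmetry by hashing, an idea used in [9]. Hashing makes errors here, and we absorb them in a positive reserve. Absorbing a small signed matrix in a positive one also appears in the work of Hrubeš [6].

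## 2. Symmetric extensions of sparsity matroids

Let $(V,E)$ be the complete graph on $n$ vertices, and fix integers $k,l$ with $0<l<2k$. For $B\subseteq E$ and $S\subseteq V$, let $B[S]$ be the set of edges of $B$ inside $S$, and put
$$\sigma_B(S)=k|S|-l-|B[S]|.$$
The set $B$ is *sparse* if $\sigma_B(S)\ge0$ whenever $|S|\ge2$. A set $S$ with $|S|\ge 2$ and $\sigma_B(S)=0$ is *tight*. The sparse sets are the independent sets of the $(k,l)$-sparsity matroid, whose independence polytope is [3,7]
$$P_{k,l}=\{x\in[0,1]^E \mid x(E[S])\le k|S|-l\ \ (|S|\ge2)\}.$$

An extension $\pi\colon Q\to P$ of this polytope, or of the base polytope, is *symmetric* if for every permutation $g$ of $V$ there is an affine bijection $\hat g$ of the polytope $Q$ with $\pi\hat g=g\pi$. The formulations of [7] are symmetric.

We regard $s_v=[v\in S]$ and $t_v=1-s_v$ as functions of $S$, and write $s_X=\prod_{v\in X}s_v$. Thus $\sigma_B$ is a quadratic polynomial in the $s_v$. A *conjunction* is a function $s_I\prod_{v\in J}t_v$ with $I\cap J=\emptyset$ and $|I|+|J|\le3$.

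**Lemma 2.1:** *Fix $m\ge2$ and let $n$ be large. Suppose that $P$, the independence or base polytope, has a symmetric extension with fewer than $\binom n4$ facets. Then for each vertex $\chi_B$ of $P$, the function $\sigma_B$ agrees on all $m$-sets with a nonnegative combination of conjunctions.*

**Proof:** The pairs $(g,\hat g)$ form a finite group. Let $z_i$ be the slack function of the $i$th facet of $Q$, scaled to equal 1 at the mean of the vertices of $Q$. The group permutes the $z_i$. By Farkas' lemma, the slack of the inequality for $S$, composed with $\pi$, equals $\sum_i a_i(S)z_i$ with $a_i(S)\ge0$. Averaging over the group, we may assume that $a_{\hat g i}(gS)=a_i(S)$.

Each $a_i$ is then invariant under a subgroup of the symmetric group of index less than $\binom n4$. For large $n$, such a subgroup contains all even permutations that fix some set $X_i$ of at most three vertices pointwise [2, Theorem 5.2B]. Hence $a_i(S)$ depends only on $S\cap X_i$ when $|S|=m$. Evaluate the $z_i$ at a preimage of $\chi_B$. ■

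Fix a 3-set $Y\subseteq V$ and an integer $m$ with $4\le m\le n-3$. For a polynomial $f$ in the $s_v$, define
$$\Lambda(f)=\sum_{A\subseteq Y}\frac{(-1)^{|Y\setminus A|}f(A)}{m-|A|}.$$

**Lemma 2.2:** *If $f$ has degree at most three and vanishes on all $m$-sets, then $\Lambda(f)=0$. A conjunction has negative $\Lambda$-value only if $I\subseteq Y$ and $|J\cap Y|$ is odd.*

**Proof:** The mean of $f$ over the sets with $S\cap Y=A$ and $|S\setminus Y|=i$ is a polynomial of total degree at most three in $i$ and the three indicators of $A$. Divide it, as a polynomial in $i$, by $i+|A|-m$. The remainder vanishes for every $A$, and the quotient has total degree at most two. Setting $i=0$ shows that $f(A)/(m-|A|)$ is quadratic in the three indicators. Its alternating sum is therefore zero.

A conjunction with $I\not\subseteq Y$ has value zero. If $I\subseteq Y$, its value is
$$(-1)^{|J\cap Y|}\int_0^1\xi^{\,m-|Y\setminus J|-1}(1-\xi)^{|Y\setminus(I\cup J)|}\,d\xi .\qquad ■$$

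**Theorem 2.3:** *Let $3k/2\le l<2k$. For large $n$, every symmetric extension of $P_{k,l}$ or of the base polytope has at least $\binom n4$ facets. Hence the least size of a symmetric extension is $\Theta(n^4)$.*

**Proof:** Put $m=2k+1\ge5$. On $K_m$, the constant vector with entries $(km-l)/\binom m2<1$ satisfies the inequalities for $|S|=2$ and $|S|=m$, and hence all of them by convexity. So there is a sparse graph with $m$ vertices and $km-l$ edges.

For each of the seven proper subsets $I$ of $Y$, place a copy of this graph on an $m$-set $R_I$ with $R_I\cap Y=I$. Take the sets $R_I\setminus Y$ disjoint, and make $I$ an edge of its copy when $|I|=2$.

The union is sparse. To see this, suppose that exactly $j\ge1$ copies meet $S$ in at least two vertices. The incidence graph between the copies and $Y$ has a single cycle. So the sum of $|S\cap R_I|$ over these $j$ copies is at most $|S|+j-1$, or at most $|S|+j$ if they include the three copies with $|I|=2$. In the first case $S$ spans at most $k|S|-l-(j-1)(l-k)$ edges. In the second it spans at most $k|S|-3(l-k)$ edges. Both numbers are at most $k|S|-l$.

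Extend the union to a base $B$. Each $R_I$ is tight, and $|B[Y]|=3$. We claim that every conjunction with $I\subseteq Y$ and $|J\cap Y|$ odd equals 1 on one of these tight sets. If $J=Y$, take $R_\emptyset$. Otherwise $J\cap Y=\{v\}$. There are $2^{2-|I|}$ sets $R_{I'}$ with $I\subseteq I'\subseteq Y-v$, and at most $2-|I|$ of them meet $J$. This proves the claim.

Hence no such conjunction occurs with positive coefficient in a representation as in Lemma 2.1. If such a representation exists, Lemma 2.2 gives $\Lambda(\sigma_B)\ge0$. But $\Lambda(|S|-m)=0$, and direct computation gives
$$\Lambda(\sigma_B)=\frac{1}{(m-2)(m-3)}\left(\frac{6(km-l)}{m(m-1)}-3\right)<0 .$$
This proves the lower bound. The upper bound is [7, Theorem 4.1]. ■

## 3. Network flow and the rigidity matroid

We now take $(k,l)=(2,3)$, fix a sparse $B$, and write $\sigma=\sigma_B$. By submodularity, two tight sets with at least two common vertices have tight union and intersection.

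Fix an integer $q$ with $2\le q\le n$. A pair $e$ of vertices is *short* if it lies in a tight set of size at most $2q$, and *long* otherwise. For a short pair, let $\Gamma(e)$ be the least tight set containing it. A set $\Theta$ of two or three vertices is short if all its pairs are short, and long otherwise. For short $\Theta$, let $\Gamma(\Theta)$ be the union of $\Gamma(e)$ over its pairs.

**Lemma 3.1:** *If $\Theta$ is short, then $\Gamma(\Theta)$ is tight.*

**Proof:** We may assume $|\Theta|=3$. If two of the three sets $\Gamma(e)$ share two vertices, their union is tight and contains $\Theta$, so its union with the third is tight. Otherwise the three sets meet pairwise in the three vertices of $\Theta$. They then span at least $2(|\Gamma(\Theta)|+3)-9=2|\Gamma(\Theta)|-3$ edges. ■

Fix $r\in V$. Since $|B[X]|\le2|X-r|$ for every $X$, Hall's theorem gives an orientation of $B$ with in-degree 0 at $r$ and at most 2 elsewhere. Add a vertex $o$, with $s_o=0$ and $t_o=1$. Add arcs from $o$ until every vertex of $V-r$ has in-degree 2, and call the resulting digraph $D_r$. Counting in-degrees gives
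$$\sum_{(w,u)\in D_r}s_ut_w=\sigma(S)+1\qquad(r\in S).\tag{1}$$

No arc enters the set of vertices unreachable from $o$, so by (1) this set is $\{r\}$. Choose an arborescence $F_r$ rooted at $o$ that spans $V-r$. Write $u^+$ for the parent of $u$, and $a_u=(u^+,u)$ for its arc.

Exactly one arc enters a tight set $X\ni r$. Hence $X-r$ induces a subtree of $F_r$, and the entering arc is $a_u$ for the *top* vertex $u$ of this subtree.

For an arc $a=(w,u)$, a number $\theta$, and a function $f$ on the arcs, put
$$\tau_a(\theta)=(1-\theta)s_ut_w+\theta s_wt_u,\qquad \partial f=\sum_{a=(w,u)}f(a)(s_u-s_w).$$
Since $\tau_a(\theta)=s_ut_w-\theta(s_u-s_w)$, equation (1) becomes
$$\sigma=\sum_a\tau_a(f(a))+(\partial f-1)\qquad(r\in S).\tag{2}$$
If $f$ is a unit flow from $o$ to a vertex $y\in S$, the last term vanishes. We shall send more than one unit in order to create a reserve.

**Lemma 3.2:** *Let $y\ne r$ and $e=\{r,y\}$. There is a function $g^y$ from the arcs of $D_r$ to $[0,1]$, nonzero on at most $12q$ arcs, with the following properties.*

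1. *If $e$ is long, then $\partial g^y=\frac32s_y-\sum_{v\in V}\delta_vs_v$ for some $0\le\delta_v\le\frac1{4q}$.*
2. *If $e$ is short and $u$ is the top of $\Gamma(e)-r$, then $g^y$ is supported on arcs inside $\Gamma(e)$, its sum over the arcs at any vertex is at most 6, and*
$$\partial g^y=s_y-s_u+\frac1{2q}\sum_{v\in\Gamma(e)-r}(s_y-s_v).$$

**Proof:** We use unit capacities on $D_r-r$ and take $y$ as the sink.

Let $e$ be long. Allow unlimited supply at $o$ and supply at most $1/(4q)$ at each other vertex. The cut with sink side $X\subseteq V-r$ has capacity $\sigma(X+r)+1+|X|/(4q)$. This is at least $3/2$, since $|X|\ge2q$ whenever $X+r$ is tight. So there is a flow of value $3/2$. Choose one that minimizes $\sum_a g^y(a)$, and let $\delta_v$ be the supply used at $v$. Every vertex with positive inflow uses its whole supply, since otherwise a flow path could be shortened. There are thus at most $6q$ such vertices, and at most $12q$ arcs carry flow.

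Let $e$ be short. Work inside $\Gamma(e)-r$, with supply $1/(2q)$ at each vertex and an additional unit at $u$. Let $y\in X\subsetneq\Gamma(e)-r$. Since $X+r$ is not tight, at least two arcs enter it, and only $a_u$ can come from outside $\Gamma(e)$. So the capacity entering $X$ is at least $1+[u\notin X]$, which is at least the supply outside $X$. Hence all the supply can be routed to $y$. There are at most $4q$ arcs inside $\Gamma(e)$, and each vertex has inflow at most 2 and outflow at most 4. ■

## 4. Asymmetric extensions of the rigidity matroid

By the factorization theorem [15], $\mathrm{xc}(P_{2,3})\le |E|+R$ if there are $R$ nonnegative functions on $\{S \mid |S|\ge2\}$ whose cone contains $\sigma_B$ for every sparse $B$. Large sets $S$ will be easy. Until Theorem 4.6, all functions are defined on the sets with $2\le|S|\le q$. Throughout, $n$ is large and the constants in $O(\cdot)$ are absolute.

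Summing (2) over $r,y\in S$ produces functions $s_rs_ys_ut_w$, which name four vertices. We replace $t_w$ by a test on the hash value of $w$. The test fails when $w$ collides with some $x\in S$, and we recover the lost term by using $x$ as the sink in place of $y$. The resulting discrepancy names only three vertices at a time, and the reserve will pay for it.

Put $L=\lceil16q\ln 2n\rceil$, $\kappa=\lceil\log_2n\rceil$ and $\eta=1/(q\kappa)$.

**Lemma 4.1:** *There are $L$ partitions of $V$, each into $2q$ possibly empty classes, such that every $L$-subset of $V$ meets all classes of at least half of the partitions.*

**Proof:** Assign classes independently and uniformly at random. A given partition fails for a given $L$-set with probability at most $2q\exp(-L/2q)\le\exp(-L/4q)$. The probability that more than half fail for some $L$-set is at most $n^L2^L\exp(-L^2/8q)<1$. ■

The letter $N$ ranges over the $2qL$ labelled classes. In each partition, let $\alpha_N(S)$ be the uniform distribution on the classes disjoint from $S$. Then $\alpha_N\le1/q$, and the $\alpha_N$ of one partition sum to 1.

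Choose a prime $p$ with $q^2L\kappa^2\le p\le2q^2L\kappa^2$, and put $\varepsilon=2\kappa/p$. Then
$$qL\varepsilon\le2\eta,\qquad 1/L=O(\eta).\tag{3}$$
Identify the vertices in $V$ with distinct polynomials of degree at most $\kappa$ over $\mathbb F_p$. For $h\in\mathbb F_p$, write $v\sim_hx$ if $v\ne x$ and $v(h)=x(h)$. Each pair collides in this way for at most $\kappa$ values of $h$. The vertex $o$ collides with nothing.

At least $p/2$ values of $h$ have no collision inside $S$. Let $\beta_h(S)\le2/p$ be the uniform distribution on these values. For $\gamma\in\mathbb F_p$, let $\varphi_{h,\gamma}(S)$ indicate that $x(h)=\gamma$ for some $x\in S$. Define
$$A_v=\frac1L\sum_{N\ni v}\alpha_N,\qquad C_{v,x}=\sum_{h:\,v\sim_hx}\beta_h,\qquad Z_{\Theta,v}=s_\Theta\Bigl(A_v+qL\sum_{x\in\Theta}C_{v,x}\Bigr).$$
We have $A_v\le t_v/q$ and $s_xC_{v,x}\le\varepsilon t_v$ pointwise. So for every pair $e$,
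$$\sum_{z\in V}Z_{e\cup\{z\},v}\le(1+3q^2L\varepsilon)s_et_v\le2s_et_v .$$

Let $\mathcal K$ be the cone generated by the following nonnegative functions, none of which depends on $B$.

- The products $s_X\,\zeta\,\alpha_N\,\omega$, where $1\le|X|\le3$, the factor $\zeta$ is one of $1$, $|S|-1$, $q-|S|$, and the factor $\omega$ is one of $\beta_h\varphi_{h,\gamma}$, $\beta_h(1-\varphi_{h,\gamma})$, $2/p-\beta_h$.
- The functions $2s_et_v-\sum_zZ_{e\cup\{z\},v}$, for all pairs $e$ and all $v\in V$.

There are $O(n^3qLp^2)=O(n^3q^8\log^7n)$ generators. By summing generators we may omit $\alpha_N$, and we may replace $\omega$ by $\beta_h$ or by 1. In particular, $\mathcal K$ contains $Z_{\Theta,v}$ and $s_et_v$. We write $f\succeq g$ if $f-g\in\mathcal K$.

For our fixed $B$, define the *reserve* of a pair $e$ and the *charge* of a set $\Theta$ of size two or three by
$$M_e=\begin{cases}s_e&e\text{ long},\\[2pt] \frac1q\sum_{v\in\Gamma(e)}s_et_v&e\text{ short},\end{cases}\qquad
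W_\Theta=\begin{cases}s_\Theta&\Theta\text{ long},\\[2pt] \sum_{v\in\Gamma(\Theta)}Z_{\Theta,v}&\Theta\text{ short}.\end{cases}$$
Both belong to $\mathcal K$.

**Lemma 4.2:** $\sum_\Theta W_\Theta\preceq2q\sum_eM_e$.

**Proof:** Each long $\Theta$ contains a long pair $e$, and $\sum_zs_es_z\preceq qs_e$. For short $\Theta$, each $v\in\Gamma(\Theta)$ lies in $\Gamma(e)$ for some pair $e\subseteq\Theta$, and $\sum_zZ_{e\cup\{z\},v}\preceq2s_et_v$. Add these relations over all long $e$, and over all short $e$ and $v\in\Gamma(e)$. ■

A long flow path would meet too many collisions, so we cut paths at the classes $N$. Fix $r$. For $u\in V-r$, consider the first $L$ vertices of the path in $F_r$ from $u$ towards $o$, excluding $o$. Let $\nu_u$ be the uniform distribution on the partitions all of whose classes meet these vertices. If there are fewer than $L$ such vertices, or if $u=o$, let $\nu_u$ be uniform on all partitions.

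For a tree arc $a_u$, let $\mu_{a_u}$ be the mean of the first $L$ terms of $\nu_u,\nu_{u^+},\nu_{u^{++}},\dots$, where $o^+=o$. For every other arc $a$, let $\mu_a$ be uniform. We write $\mu_a(N)$ for the weight of the partition to which $N$ belongs. By Lemma 4.1,
$$\sum_N\mu_a(N)\alpha_N=1,\qquad \mu_a(N)\le\frac2L,\qquad|\mu_{a_u}(N)-\mu_{a_{u^+}}(N)|\le\frac2{L^2}\quad(u^+\neq o).\tag{4}$$

For $x\in V-r$, put $b^x_N(a_u)=1$ if $u$ is $x$ or an ancestor of $x$, and the tree path from $x$ to $u$, including its ends, avoids $N$. Put $b^x_N=0$ on all other arcs.

If $\mu_{a_u}(N)>0$, the path upwards from $u$ reaches $N$ or $o$ within $2L$ steps. So for each $x$ and $N$,
$$\text{at most }2L\text{ arcs }a\text{ have }\mu_a(N)\,b_N^x(a)>0.\tag{5}$$

For $y\ne r$, put $f_N^y=g^y$ if $\{r,y\}$ is long. If it is short, put $f^y_N=g^y+b^u_N$, where $u$ is the top vertex in Lemma 3.2. The two summands have disjoint supports, so $0\le f^y_N\le1$. Finally, let
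$$f^y(a)=\sum_N\mu_a(N)\,\alpha_N\,f_N^y(a).$$
This depends on $S$, which is harmless because (2) holds pointwise.

**Lemma 4.3:** *For $e=\{r,y\}$,*
$$s_e(\partial f^y-1)\succeq\tfrac14M_e-O(\eta)\sum_{x\ne r}W_{\{r,y,x\}}.$$

**Proof:** If $e$ is long, then $f^y=g^y$, and
$$s_e(\partial f^y-1)-\tfrac14s_e=s_e\Bigl(\frac{q-|S|}{4q}+\sum_{v\in V}\bigl(\tfrac1{4q}-\delta_v\bigr)s_v\Bigr)\in\mathcal K .$$

Let $e$ be short, with top $u$. Since $\alpha_Ns_v=0$ for $v\in N$, we have $s_uf^y(a_u)=s_u$. For a proper ancestor $x\ne o$ of $u$, let $x^-$ be its child towards $u$. Lemma 3.2 and summation by parts give
$$s_e(\partial f^y-1)=\tfrac12M_e+\sum_xs_es_x\bigl(f^y(a_x)-f^y(a_{x^-})\bigr).$$
We have $b_N^u(a_x)=b_N^u(a_{x^-})$ whenever $\alpha_Ns_x>0$. By (4), the term for $x$ therefore equals
$$s_es_x\sum_N\bigl(\mu_{a_{x^-}}(N)-\mu_{a_x}(N)\bigr)\alpha_N\bigl(1-b_N^u(a_x)\bigr)\ \succeq\ -\frac2{L^2}\,s_es_x\sum_{N:\,b^u_N(a_x)=0}\alpha_N .$$

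Put $\Theta=\{r,y,x\}$. We claim that the right side is $\succeq-(2/L)W_\Theta$. For long $\Theta$ this follows from $\sum_N\alpha_N=L$. For short $\Theta$, the tree path from $u$ to $x$ lies in the tight set $\Gamma(\Theta)$, so each $N$ in the sum meets $\Gamma(\Theta)$. The lemma follows from (3). ■

**Lemma 4.4:** *For every $r$,*
$$\sum_{y\ne r}s_rs_y\sum_a\tau_a(f^y(a))\succeq-O(\eta)\sum_{y,x\ne r}W_{\{r,y,x\}}.$$

**Proof:** Since $\tau_a$ is affine,
$$\tau_a(f^y(a))=\sum_{N,h}\mu_a(N)\,\alpha_N\beta_h\,\tau_a(f_N^y(a)).$$
Fix $y,N,h$ and $a=(w,u)$, and abbreviate $f=f_N^y(a)$ and $b^x=b^x_N(a)$. With $x$ ranging over $V-r$, put
$$d_v^x=[v\sim_hx]\,s_x,\qquad d_v=\sum_xd_v^x,\qquad\psi_v=s_v+d_v .$$
On the sets with $s_r\beta_h>0$, we have $\psi_v=0$ if $v=o$ or $v\sim_hr$, and $\psi_v=\varphi_{h,v(h)}$ otherwise. We claim that
$$\begin{aligned}\tau_a(f)={}&(1-f)s_u(1-\psi_w)+fs_w(1-\psi_u)\\&+\sum_x\bigl((1-b^x)s_ud_w^x+b^xs_wd_u^x\bigr)\\&+\sum_x(b^x-f)\bigl(\psi_ud_w^x-\psi_wd_u^x\bigr)\\&+\sum_{x,x'}(b^{x'}-b^x)\,d_w^xd_u^{x'}.\end{aligned}\tag{6}$$
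Indeed, substituting $t_v=(1-\psi_v)+d_v$ gives the first two lines plus $\sum_x(b^x-f)(s_ud^x_w-s_wd^x_u)$. Now substitute $s_v=\psi_v-d_v$ in this last sum. The terms that contain $f$ and two factors $d$ cancel, because $\sum_x(d_ud_w^x-d_wd_u^x)=0$. What remains is (6).

Multiply (6) by $s_rs_y\mu_a(N)\alpha_N\beta_h$ and sum over $y\neq r$. The first line gives elements of $\mathcal K$. The second and fourth lines do not depend on $y$, so the sum over $y$ only contributes the factor $s_r(|S|-1)$. Hence the second line also gives elements of $\mathcal K$.

For the remaining lines, put $\Theta=\{r,y,x\}$ and define, for $c=f$ and for $c=b$,
$$\Delta^c_{y,x}=s_\Theta\sum_N\sum_{a=(w,u)}\mu_a(N)\,|c^y_N(a)-b_N^x(a)|\,\alpha_N\,(C_{w,x}+C_{u,x}).$$
The generators allow us to bound a factor $\psi_v$ between 0 and 1, and a factor $|S|-1$ between 0 and $q$, in the order $\preceq$. After summing over $a,N,h$, the third line is therefore $\succeq-\sum_{y,x}\Delta^f_{y,x}$. Renaming $x'$ as $y$, the fourth line is $\succeq-q\sum_{y,x}\Delta^b_{y,x}$. By (3), it remains to prove
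$$\Delta^c_{y,x}\preceq O\Bigl(L\varepsilon+\frac1{qL}\Bigr)W_\Theta.\tag{7}$$

For each $N$, only $O(L)$ arcs contribute, by (5) and Lemma 3.2. Moreover $s_\Theta\alpha_NC_{v,x}\preceq\varepsilon s_\Theta\alpha_N$. By (4), the contribution of $N$ is thus
$$\preceq O(L\varepsilon)\,s_\Theta\alpha_N/L .$$
If $\Theta$ is long, summing over $N$ proves (7). If $\Theta$ is short, the same bound shows that the classes meeting $\Gamma(\Theta)$ contribute $\preceq O(L\varepsilon)W_\Theta$ in total.

Now let $\Theta$ be short and $N\cap\Gamma(\Theta)=\emptyset$. By Lemma 3.1, $\Gamma(\Theta)-r$ is a subtree. All paths upwards from its vertices leave it through its top without meeting $N$, and coincide afterwards. Also, $g^y$ is supported inside $\Gamma(\Theta)$. So $c_N^y$ and $b_N^x$ differ only on arcs with both ends in $\Gamma(\Theta)$. Each of them has sum $O(1)$ over the arcs at any one vertex. These classes therefore contribute in total
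$$\preceq O(1)\,s_\Theta\sum_{v\in\Gamma(\Theta)}C_{v,x}\preceq O\bigl(1/(qL)\bigr)W_\Theta ,$$
which proves (7). ■

Combining these lemmas, we have the following.

**Theorem 4.5:** *For large $n$ and $2\le q\le n$, the slack matrix of the inequalities of $P_{2,3}$ with $2\le|S|\le q$ has nonnegative rank $O(n^3q^8\log^7n)$.*

**Proof:** Multiply (2), with $f=f^y$, by $s_rs_y$, and sum over all ordered pairs of distinct $r,y$. Each $\Theta$ arises from at most six triples $(r,y,x)$. Lemmas 4.2–4.4 give
$$|S|(|S|-1)\,\sigma_B\ \succeq\ \tfrac12\sum_eM_e-O(\eta)\sum_\Theta W_\Theta\ \succeq\ \bigl(\tfrac12-O(1/\kappa)\bigr)\sum_eM_e .$$
For large $n$, the left side thus belongs to $\mathcal K$ for every sparse $B$. Divide the generators by $|S|(|S|-1)$. ■

**Theorem 4.6:** *Let $l=3k/2$. For every simple graph with $n$ vertices, the independence and base polytopes of the $(k,l)$-sparsity matroid have extension complexity $O(n^{35/9}\log n)$.*

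**Proof:** First consider $P_{2,3}$. Split $V$ into $q$ parts of size at most $\lceil n/q\rceil$. To each $S$ with $|S|>q$, assign two vertices $r,y\in S$ from one part. Only $O(n^2/q)$ pairs occur.

On the sets assigned to $(r,y)$, apply (2) with the unit flow from $o$ to $y$ along $F_r$. This writes $\sigma_B$ as a nonnegative combination of the $O(n^2)$ functions $s_ut_w$ with $u\in V$ and $w\in V+o$. With Theorem 4.5, we obtain
$$\mathrm{xc}(P_{2,3})=O\bigl(n^3q^8\log^7n+n^4/q\bigr).$$
Take $q=\lceil n^{1/9}/\log n\rceil$.

For $l=3k/2$ in general, $P_{k,l}=\frac k2P_{2,3}\cap[0,1]^E$, which costs at most $|E|$ further inequalities. The independence and base polytopes for a subgraph of $K_n$ are faces of $P_{k,l}$. ■

By Theorems 2.3 and 4.6, requiring symmetry increases the least size of a formulation for the rigidity matroid of $K_n$ by a factor $\Omega(n^{1/9}/\log n)$.

## 5. Concluding remarks

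Both results depend on three tight sets that meet pairwise in three distinct vertices. Such a configuration can occur when $l\ge3k/2$, and it obstructs symmetric formulations. When $l=3k/2$ its union is again tight, which lets the reserves of pairs pay for the charges of triples. We do not obtain a subquartic formulation for $l>3k/2$, and the range $k<l<3k/2$ is not treated here.

The formulation of Theorem 4.6 comes from the factorization theorem, and we make no claim about the time needed to write it down. Nor do we expect the exponent $35/9$ to be optimal. Fixing all edges at one vertex to 1 gives a face of $P_{2,3}$ that is the forest polytope of $K_{n-1}$, so [12] yields $\mathrm{xc}(P_{2,3})=\Omega(n^3/\log^7n)$. Whether the true exponent exceeds 3 remains open.
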